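# Curvature Without Decay: Matroid Guarantees for Submodular Functions of Any Sign

Claude

*Autonomous unpublished manuscript*

## Abstract

Submodular objectives that charge for their elements are often neither monotone nor non-negative. Chen and Kuhnle extended curvature to such functions. They showed that greedy with pruning attains the ratio $(1-e^{-c})/c$ at curvature $c\ge1$ under a cardinality constraint.

We obtain a strictly larger ratio for every fixed $c>1$, under any matroid constraint and with no sign assumption. Our ratio does not tend to zero: it is always at least $\chi>0.464$, the optimal constant for non-negative objectives. It is at least $1/2$ for $c\le2$, and its loss from $1-1/e$ is quadratic in $c-1$ instead of linear. Value-oracle lower bounds show that it is optimal at $c=2$, in the limit $c\to\infty$, and to second order as $c\to1$.

These results use the curvature of the function. We also show that if only the curvature along the greedy trajectory is bounded, no algorithm with polynomially many queries improves on greedy.

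## 1 Introduction

**Selection with diminishing returns.** Summarization, experimental design and feature selection all ask for a feasible set that maximizes a submodular function. For monotone objectives the ratio $1-1/e$ is attainable under a cardinality bound [17] and under any matroid [4]. Costs and redundancy penalties destroy monotonicity and can make the objective negative. A multiplicative guarantee then needs a structural assumption.

**Curvature and the greedy bound.** For monotone functions the standard parameter is the curvature $c\in[0,1]$ of Conforti and Cornuéjols [7], and the optimal ratio is $1-c/e$ [22]. Chen and Kuhnle [6] defined a curvature $c_f$ for every normalized submodular function, together with its restriction $c_g\le c_f$ to the trajectory of greedy with pruning. Their main theorem gives the ratio $(1-e^{-c})/c$ under a cardinality constraint whenever $\max\{1,c_g\}\le c$. In particular, it applies to every function with $c_f\le c$, for $c\ge1$.

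**The non-negative benchmark.** The best ratio for non-negative objectives has since risen from $0.401$ [3] to $4/9$ [2] and then to $2\sqrt3-3$ [1]. Hardness has also improved [10, 2]. Chen, Gao, Lin, Sun and Zhang [5] identified the optimal constant $\chi$ for matroids, with $0.4641<\chi<0.4705$. On non-negative functions, the greedy bound is therefore already below the general ratio at $c=1.8$. For functions of arbitrary sign we know of no improvement on it, and it decays like $1/c$. We ask: *how much approximation does curvature above one really cost?*

| $c$ | 1.1 | 1.25 | 1.4 | 1.6 | 1.8 | 2 | 10 | $\to\infty$ |
|---|---|---|---|---|---|---|---|---|
| Greedy with pruning [6] | .606 | .571 | .538 | .499 | .464 | .432 | .100 | $0$ |
| Theorem 1 | .630 | .620 | .598 | .582 | .547 | .500 | $\chi$ | $\chi$ |
| Upper bound (Theorem 2) | .631 | .625 | .618 | .600 | .550 | .500 | .500 | $\chi$ |

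*Table 1. Ratios for functions of any sign with $c_f\le c$, rounded to three decimals. The last two rows are for matroids.*

**Contributions.** Table 1 summarizes the answer.

- **A better ratio at every curvature.** Theorem 1 improves on $(1-e^{-c})/c$ for every $c>1$. For $c<1/\chi$ it also exceeds $\chi$, so it improves the known bounds on non-negative functions too.
- **Negative values cause no decay.** For fixed $c$, we list polynomially many subsets of the ground set. On one of them $f$ is almost non-negative and the optimum is almost unchanged (Lemma 1). This replaces the ratio $\Theta(1/c)$ by the constant $\chi$.
- **Lower bounds.** Theorem 2 shows optimality in the three regimes named in the abstract. Proposition 2 shows that the guarantee of [6] cannot be improved as a function of $c_g$ alone. Value-oracle lower bounds were left open in [6].

## 2 Curvature and the Capped Path Algorithm

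Let $f:2^N\to\mathbb R$ be submodular, with $f(\emptyset)=0$ and $|N|=n$. We have a value oracle for $f$ and an independence oracle for a matroid on $N$. Real arithmetic has unit cost.

Deleting loops and elements with $f(i)\le0$ preserves the optimum and does not increase curvature. We assume this has been done and that $N\ne\emptyset$. Let $O^*$ be an inclusion-minimal optimal set, and put $\mathrm{OPT}=f(O^*)$. Every nonempty $S\subseteq O^*$ satisfies $f(S)\ge f(O^*)-f(O^*\setminus S)>0$.

### 2.1 Definitions and Basic Properties

Throughout, $c>1$ and $\gamma=c-1$.

**Definition 1 (Curvature [6]).** We have $c_f\le c$ if
$$f(X\cup Z)\ge f(X)-\gamma f(Z)\qquad\text{for all disjoint }X,Z\text{ with }f(Z)>0.\tag{1}$$

This says nothing about sets $Z$ with $f(Z)\le0$. The next definition records what our analysis needs from them.

**Definition 2 (Regular pair).** Let $V\subseteq N$ and $O=O^*\cap V$. The pair $(V,O)$ is *$\eta$-regular* if
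$$f(S)\ge-3c\eta\qquad\text{for all }S\subseteq V,\tag{2}$$
$$f(O\cup L)\ge f(O)-\gamma f(L)-12c^2\eta\qquad\text{for all }L\subseteq V\setminus O.\tag{3}$$

**Lemma 1 (Restriction).** Let $0<\varepsilon<1$ and $\eta=\varepsilon\,\mathrm{OPT}/(20c)$. If $c_f\le c$, then in time $n^{O(c^2/\varepsilon)}$ one can list subsets of $N$ such that some listed $V$ gives an $\eta$-regular pair with $f(O)\ge\mathrm{OPT}-2c\eta$.

Section 3 gives the proof.

**Standard facts.** Let $F(y)$ be the expected value of $f$ on a set that contains each $i$ independently with probability $y_i$.

- **(F1)** Among all random sets with marginals $y$, the *threshold set* $\{i:y_i>u\}$, with $u$ uniform on $[0,1]$, minimizes the expectation of every submodular function [15].
- **(F2)** If $z\ge y$, then $F(z)\le F(y)+\langle\nabla F(y),z-y\rangle$ [4].
- **(F3)** A point $y$ of the matroid polytope can be rounded in polynomial time to an independent set $S$ with $\mathbb Ef(S)\ge F(y)$ [4, 23]. Adding a constant to $f$ shows that its sign is irrelevant here.
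- **(F4)** Online Frank–Wolfe is deterministic and makes one linear optimization per round. On a convex set of diameter $D$, its regret is $O(DGT^{3/4})$ against any $T$ linear rewards of norm at most $G$ [14, Chapter 7].
- **(F5)** For fixed $\varepsilon>0$, non-negative submodular maximization over a matroid has a polynomial-time $(\chi-\varepsilon)$-approximation. Normalization is not required [5, Corollary 3].

### 2.2 The Guarantee

Write $a_+=\max\{a,0\}$. For $0\le\theta\le1-1/e$, put
$$R_*(\theta)=\frac{1+\ln(1-\theta)}{1-\theta},\qquad s(\theta)=1-e^{R_*(\theta)-1},\qquad \mu(\theta)=-(1-s(\theta))\ln(1-\theta).$$
The function $R_*$ decreases from $1$ to $0$, and $s'(\theta)=\mu(\theta)/(1-\theta)^2$. Define
$$\rho_1(c)=1-\frac{e^\gamma-\gamma}{e}\qquad(1<c\le2),$$
$$\rho_2(c)=\frac1c-\frac1e\int_0^{1/c}\frac{(c\mu(\theta)-\gamma)_+}{(1-\theta)^2}\,d\theta-\left(\frac{2-c\,s(1/c)}e-\frac\gamma c\right)_+\qquad\left(c\ge\tfrac e{e-1}\right).$$
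Let $\rho(c)$ be the supremum of $\chi$ and of all defined values $\rho_1(c')$ and $\rho_2(c')$ with $c'\ge c$.

**Theorem 1 (Matroid guarantee).** Fix $c>1$ and $0<\varepsilon<1$. There is a randomized polynomial-time algorithm that, for every matroid and every normalized submodular $f$ with $c_f\le c$, returns an independent set $S$ with
$$\mathbb Ef(S)\ge(\rho(c)-\varepsilon)\,\mathrm{OPT}.$$
The function $f$ may be non-monotone and may take negative values.

**Proposition 1 (Size of the ratio).**

(a) $\rho_2(c)=1/c$ for $c\ge2$. Hence $\rho(c)\ge1/2$ for $c\le2$, and $\rho(c)=\max\{1/c,\chi\}$ for $c\ge2$.

(b) $\rho(c)\ge1-\frac1e-\frac{(c-1)^2}{2e}-O((c-1)^3)$ as $c\to1$.

(c) $\rho(c)>(1-e^{-c})/c$ for every $c>1$.

The proof is in Appendix B.

### 2.3 The Capped Path

We attach to each fractional point a measured continuous greedy path, run backwards. Its coordinates are capped at $1/c$, and each coordinate moves for a time that depends on its value. The cap takes the place of pruning.

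Fix a *schedule* $R$. We take $R\equiv1$ to obtain $\rho_1$, and $R=R_*$ to obtain $\rho_2$. For $0\le\theta\le1/c$ and $r\ge0$, let
$$\phi(\theta,r)=1-(1-\theta)e^{\theta\min\{r,R(\theta)\}}\in[0,\theta].$$
Given $V\subseteq N$ and $x\in[0,1]^V$, call $i$ *light* if $x_i<1/c$ and *heavy* otherwise.

- For light $i$, put $R_i=R(x_i)$ and $y_i(r)=\phi(x_i,r)$.
- For heavy $i$, put $R_i=0$ and $y_i(r)=1/c$.

Thus $y(0)\le x$. From now on, $r$ is exponentially distributed with mean one. Define
$$g_i(x)=\mathbb E\big[\mathbf 1[r<R_i]\,(1-y_i(r))\,\partial_iF(y(r))\big].$$

**Algorithm 1 (Capped path on $V$).**

1. Run online Frank–Wolfe for $T$ rounds on the matroid polytope restricted to $V$.
2. In round $t$, form the path $y^t$ of the current point $x^t$. Draw $r$, and draw a set $Y$ with independent marginals $y^t(r)$. Give the learner the reward vector $\hat g^t_i=\mathbf 1[r<R_i]\,(f(Y+i)-f(Y))$.
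3. Choose a round $t$ uniformly and round $y^t(0)$ by (F3).

The vector $\hat g^t$ is an unbiased estimate of $g(x^t)$. For the analysis, fix $O\subseteq V$. Let $z(r)$ be obtained from $y(r)$ by raising to $1$ every coordinate $i\in O$ with $r<R_i$.

**Lemma 2 (Linear comparison).** $F(y(0))+\langle g(x),\mathbf 1_O-x\rangle\ge\mathbb EF(z(r))$.

*Proof.* Almost everywhere, $y_i'(r)=-\mathbf 1[r<R_i]\,x_i(1-y_i(r))$. Integration by parts gives
$$\langle g(x),x\rangle=-\int_0^\infty e^{-r}\frac{d}{dr}F(y(r))\,dr=F(y(0))-\mathbb EF(y(r)).$$
By (F2), $\langle g(x),\mathbf 1_O\rangle\ge\mathbb EF(z(r))-\mathbb EF(y(r))$. Subtracting proves the claim. ∎

Curvature enters through the submodular function
$$G_L(S)=\frac{\gamma f(S)+f(S\cup L)}c\qquad(S\subseteq O).$$

**Lemma 3 (Curvature at the cap).** Let $(V,O)$ be $\eta$-regular, let $L\subseteq V\setminus O$, and let $0\le p\le1/c$. If a random $S\subseteq O$ contains each element of $O$ with probability at least $p$, then $\mathbb EG_L(S)\ge p f(O)-15\eta$.

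*Proof.* Nonempty subsets of $O$ have positive value, so (1) gives $G_L(S)\ge f(L)/c$ for every $S\subseteq O$. The threshold set with the same marginals as $S$ equals $O$ with probability at least $p$. Hence
$$\begin{aligned}
\mathbb EG_L(S)&\ge p\,G_L(O)+(1-p)f(L)/c&&\text{by (F1)}\\
&\ge p f(O)+\tfrac{1-cp}{c}f(L)-12cp\,\eta&&\text{by (3)}\\
&\ge p f(O)-15\eta&&\text{by (2) and }cp\le1.\qquad∎
\end{aligned}$$

**Lemma 4 (Value of the path).** Let $(V,O)$ be $\eta$-regular, and let $c$ lie in the domain of $\rho_j$, where $j\in\{1,2\}$. With the corresponding schedule, every $x$ satisfies
$$\mathbb EF(z(r))\ge\rho_j(c)f(O)-15\eta.$$

*Proof.* **Step 1 (rounding outside $O$).** Let $U$ be uniform on $[0,1/c)$ and independent of all other randomness. Given $r$, let $S$ contain each $i\in O$ independently with probability $z_i(r)$. Put
$$L=\{i\in V\setminus O:y_i(r)>U\}.$$
Outside $O$ we have $z(r)=y(r)\le1/c$. A uniform threshold exceeds $1/c$ with probability $\gamma/c$, and it then selects none of these coordinates. Otherwise it selects a set distributed as $L$. Applying (F1) with $r$ and $S$ fixed gives
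$$\mathbb EF(z(r))\ge\mathbb EG_L(S).$$

**Step 2 (fixing $L$).** For $0<\theta<1/c$, put $w_\theta(r)=\partial_\theta\phi(\theta,r)$. For $r<R(\theta)$,
$$w_\theta(r)=e^{\theta r}(1-(1-\theta)r)>0.\tag{4}$$
For $r>R(\theta)$, the value is a positive constant $w_\theta(\infty)$. It equals $\theta e^\theta$ for the first schedule and $s'(\theta)$ for the second. So $\phi(\cdot,r)$ is continuous, piecewise smooth and strictly increasing, with $\phi(0,r)=0$.

Let $\Theta=\max\{\theta\in[0,1/c]:\phi(\theta,r)\le U\}$. Then $L$ consists of the elements of $V\setminus O$ that are heavy or have $x_i>\Theta$. In particular, $\Theta$ determines $L$.

For $\theta<1/c$ we have $\Pr[\Theta\le\theta\mid r]=c\,\phi(\theta,r)$. Put $w_{1/c}(r)=1/c-\phi(1/c,r)$. It follows that:

- $\Theta$ has density $c\,\mathbb Ew_\theta$ on $(0,1/c)$ and an atom of mass $c\,\mathbb Ew_{1/c}$ at $1/c$;
- given $\Theta=\theta$, the density of $r$ is proportional to $e^{-r}w_\theta(r)$.

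Given $\Theta$, each heavy element of $O$ lies in $S$ with probability $1/c$. Suppose that $p(\Theta)\in[0,1/c]$ is a lower bound on $\Pr[i\in S\mid\Theta]$ for all light $i\in O$. Lemma 3, applied conditionally, gives
$$\mathbb EF(z(r))\ge\mathbb E[p(\Theta)]\,f(O)-15\eta.$$
It remains to find such a $p$ with $\mathbb Ep(\Theta)\ge\rho_j(c)$. We use the following identity, obtained by direct integration:
$$\mathbb E\phi(\theta,r)=\theta e^{-(1-\theta)R(\theta)}.\tag{5}$$

**Step 3 (the schedule $R\equiv1$).** All light elements of $O$ lie in $S$ when $r<1$. We may therefore take $p=\min\{1/c,a\}$, where $a(\theta)=\Pr[r<1\mid\Theta=\theta]$.

Here $\mathbb E\phi(\theta,r)=\theta e^{\theta-1}$ and $\mathbb E[\phi(\theta,r)\mathbf 1[r<1]]=e^{\theta-1}-e^{-1}$. Differentiating shows that on $(0,1/c)$ the density of $\Theta$ is $c(1+\theta)e^{\theta-1}$, and $a(\theta)=1/(1+\theta)$.

At the atom, with $t=1/c\in[1/2,1)$,
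$$a(t)=\frac{t(1-e^{-1})-e^{t-1}+e^{-1}}{t(1-e^{t-1})}\le t.$$
Indeed, this inequality rearranges to $1+et\le(1+t)e^t$, and $(1+t)e^t\ge1+2t+\frac32t^2\ge1+2.75t$. Therefore
$$\mathbb Ep=\mathbb Ea-\mathbb E(a-1/c)_+\ge1-\frac1e-\int_0^\gamma(\gamma-\theta)e^{\theta-1}\,d\theta=\rho_1(c).$$

**Step 4 (the schedule $R=R_*$).** This schedule is chosen so that $1-\phi(\theta,\infty)=e^{R_*(\theta)-1}$. Given $\Theta=\theta$, a light $i\in O$ is therefore missing from $S$ with probability
$$e^{R_i-1}\Pr[r\ge R_i\mid\Theta=\theta]=\frac{\mathbb E[w_\theta\mid r\ge R_i]}{e\,\mathbb Ew_\theta}.\tag{6}$$
We claim that, for all $t\ge0$,
$$\mathbb E[w_\theta\mid r\ge t]\le M:=\max\{\mathbb Ew_\theta,\ w_\theta(\infty)\}.\tag{7}$$
There are three cases.

- If $\theta=1/c$, then $w_\theta$ is non-decreasing, and (7) is immediate.
- If $1/2\le\theta<1/c$, then (4) is at most $e^{\theta R_*(\theta)}=(1-s(\theta))/(1-\theta)$. This is at most $s'(\theta)=w_\theta(\infty)$, because $-\ln(1-\theta)\ge1-\theta$.
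- If $\theta<\min\{1/2,1/c\}$, then (4) decreases in $r$. Let $\psi(t)=\int_t^\infty(w_\theta(r)-M)e^{-r}dr$. On $[0,R_*(\theta)]$, the derivative of $\psi$ can change sign only from negative to positive. So $\psi$ is largest at an endpoint, and both endpoint values are non-positive. Beyond $R_*(\theta)$, the function $w_\theta$ is constant and at most $M$.

Put $b(\theta)=w_\theta(\infty)/(e\,\mathbb Ew_\theta)$. This is at most $1$ because $R_*\le1$. By (7), the probability (6) is at most $\max\{1/e,b(\theta)\}$. Since $1/c\le1-1/e$, we may take $p=\min\{1/c,1-b\}$. Then
$$\mathbb Ep=1/c-\mathbb E\,(b(\Theta)-\gamma/c)_+.$$
By (5), $\mathbb E\phi(\theta,r)=\theta/(e(1-\theta))$. So on $(0,1/c)$ the density of $\Theta$ is $c/(e(1-\theta)^2)$, and $b(\theta)=\mu(\theta)$. The atom has mass $1-c/(e\gamma)$, and this mass times $b(1/c)$ equals $(1-c\,s(1/c))/e$. Substitution gives $\mathbb Ep=\rho_2(c)$. When $c=e/(e-1)$, both the atom and the last term of $\rho_2$ vanish. ∎

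*Proof of Theorem 1.* We may replace $c$ by any larger constant. It therefore suffices to attain each of $\rho_1(c)$, $\rho_2(c)$ and $\chi$, where defined, up to $\varepsilon$. We solve every instance listed by Lemma 1 and return the best set found. Consider the pair $(V,O)$ promised by that lemma.

For $\rho_j$, run Algorithm 1. By (1) and submodularity, every marginal of $i$ lies in $[-\gamma f(i),f(i)]$. Hence $\|\hat g^t\|\le c\sqrt n\,\mathrm{OPT}$. The polytope has diameter at most $\sqrt n$. By (F4), some $T=O((nc/\varepsilon)^4)$ ensures
$$\frac1T\sum_t\langle\hat g^t,\mathbf 1_O-x^t\rangle\le\frac{\varepsilon}{10}\mathrm{OPT}$$
on every run. Taking expectations and using (F3), Lemma 2 and Lemma 4,
$$\mathbb Ef(S)\ge\rho_j(c)(\mathrm{OPT}-2c\eta)-15\eta-\frac\varepsilon{10}\mathrm{OPT}\ge(\rho_j(c)-\varepsilon)\mathrm{OPT}.$$

For $\chi$, compute $m=\min_{S\subseteq V}f(S)$ by submodular minimization [20]. Apply (F5) to $f-m$ on $V$, with accuracy $\varepsilon/4$. Since $-3c\eta\le m\le0$,
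$$\mathbb Ef(S)\ge(\chi-\varepsilon/4)(\mathrm{OPT}-2c\eta)-3c\eta\ge(\chi-\varepsilon)\mathrm{OPT}.\qquad∎$$

**Remark 1 (Positive functions).** If every nonempty set has positive value, then $(N,O^*)$ is $0$-regular. No enumeration is needed, and the ratios $\rho_j(c)-\varepsilon$ take time polynomial in $n$, $c$ and $1/\varepsilon$.

**Remark 2 (General constraints).** The multilinear algorithm of [6] assumes an oracle for $F$ and linear optimization over a downward-closed family. Lemmas 1–4 do not use the matroid property. In that model, the same proof without rounding finds a point $y$ in the feasible hull with $\mathbb EF(y)\ge(\rho(c)-\varepsilon)\mathrm{OPT}$. Here (F5) is replaced by its version for down-closed convex sets [5, Theorem 1].

## 3 Beyond Non-Negativity: Restricting the Ground Set

We now prove Lemma 1. The idea is that a set of small positive value interacts only weakly with its complement. If $f$ passes through zero in small steps, there are enough such sets to control its negative part.

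Define
$$h(Z)=f(N\setminus Z)-f(N),\qquad\Lambda(Z)=f(Z)+h(Z).$$
Both functions are normalized and submodular, and $\Lambda\ge0$. Submodularity and (1) give
$$\Lambda(A\cup B),\ \Lambda(A\cap B)\le\Lambda(A)+\Lambda(B),\tag{8}$$
$$f(X\cup Z)-f(X)\ge f(Z)-\Lambda(Z)\qquad\text{for disjoint }X,Z,\tag{9}$$
$$\Lambda(Z)\le c f(Z)\qquad\text{if }f(Z)>0.\tag{10}$$
We write $h(i\mid X)=h(X+i)-h(X)$.

*Proof of Lemma 1.* **Step 1 (making downward steps small).** Put $\delta=\eta/2$. Starting from $X=\emptyset$, add an element $i\in O^*$ with $h(i\mid X)>\delta$ as long as one exists. At the end, $\delta|X|\le h(X)\le\gamma\,\mathrm{OPT}$. The set $N_1=\{i:h(i\mid X)\le\delta\}$ contains $O^*$.

For every $D\subseteq N_1\setminus O^*$, submodularity gives
$$h(D)\le h(X\cup D)+f(X)\le\Lambda(X)+\delta|D|\le c\,\mathrm{OPT}+\delta|D|.$$
Starting from $D=\emptyset$, add an element $i\in N_1\setminus O^*$ with $h(i\mid D)>2\delta$ as long as one exists. Then $h(D)\ge2\delta|D|$, so $|D|\le c\,\mathrm{OPT}/\delta$. Both $X$ and $D$ therefore have at most $40c^2/\varepsilon$ elements.

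The set $N_2=N_1\setminus D$ contains $O^*$. For $i\in N_2\setminus O^*$ and $S\subseteq N_2-i$,
$$f(S+i)-f(S)\ge-h(i\mid D)\ge-\eta.\tag{11}$$
This yields a *crossing property*. Suppose that $A\subseteq B\subseteq N_2$, that $B\setminus A$ avoids $O^*$, and that $f(A)>t\ge f(B)$. Then some set between $A$ and $B$ has value in $(t,t+\eta]$. To find it, take the last set of value above $t$ on a maximal chain from $A$ to $B$.

**Step 2 (removing the negative part).** Let $W$ minimize $f$ over subsets of $N_2$. We claim that
$$f(W)\ge-3c\eta\qquad\text{or}\qquad f(O^*\cap W)\le2c\eta.\tag{12}$$
Suppose both fail. Two uses of the crossing property give sets $O^*\cap W\subseteq A\subseteq Z\subseteq W$ with
$$0<f(Z)\le\eta,\qquad2c\eta<f(A)\le(2c+1)\eta.$$
Let $B=W\setminus Z$. By (1), $f(B)\le f(W)+\gamma\eta<-(2c+1)\eta$. Hence $f(A\cup B)\le f(A)+f(B)<0$.

A third crossing gives a set $Z'$ between $A$ and $A\cup B$ with $0<f(Z')\le\eta$. Since $A=Z\cap Z'$, (8) and (10) give $\Lambda(A)\le2c\eta<f(A)$. By (9), $f(W)>f(W\setminus A)$. This contradicts the choice of $W$ and proves (12).

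In the first case of (12), take $V=N_2$. Otherwise take $V=N_2\setminus W$. In the latter case, $f(S)\ge f(S\cup W)-f(W)\ge0$ for all $S\subseteq V$, and $f(O^*\setminus W)\ge\mathrm{OPT}-f(O^*\cap W)$. In both cases (2) holds and $f(O)\ge\mathrm{OPT}-2c\eta$.

**Step 3 (sets of non-positive value).** Inequality (3) is immediate if $L=\emptyset$ or $f(L)>0$. So let $L\subseteq V\setminus O$ be nonempty with $f(L)\le0$.

Singletons have positive value, so there is an inclusion-maximal $Z\subsetneq L$ with $f(Z)>0$. By (11), $f(Z)\le\eta$. Put $B=L\setminus Z$. Every nonempty $S\subseteq B$ has $f(S\cup Z)\le0$, so (1) gives
$$f(S)\le\gamma\eta\qquad\text{for all }S\subseteq B.\tag{13}$$

Repeatedly remove from $B$ an inclusion-minimal nonempty set of non-positive value. This partitions $B$ into such sets $C_1,\dots,C_m$ and a remainder $C_0$, which is empty or has positive value.

For $j\ge1$, the set $C_j$ has at least two elements. Choose distinct $i_j,i_j'\in C_j$ with
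$$v_j:=f(C_j-i_j)\ge f(C_j-i_j')>0.$$
These two subsets have union $C_j$, so (8) and (10) give $\Lambda(C_j)\le2cv_j$. The marginal of $i_j$ to $C_j-i_j$ is at most $-v_j$. By (2), submodularity and (13),
$$-3c\eta\le f\Big(\bigcup_{j\ge1}C_j\Big)\le f\Big(\bigcup_{j\ge1}(C_j-i_j)\Big)-\sum_jv_j\le\gamma\eta-\sum_jv_j.$$
Thus $\sum_jv_j\le4c\eta$, and
$$\Lambda(L)\le\Lambda(Z)+\Lambda(C_0)+2c\sum_jv_j\le c\eta+c\gamma\eta+8c^2\eta=9c^2\eta.$$
By (2), $f(L)=-\gamma f(L)+cf(L)\ge-\gamma f(L)-3c^2\eta$. Now (9), applied to $O$ and $L$, gives (3).

**Step 4 (the list).** Enumerate all pairs $X,D$ of sets of size at most $40c^2/\varepsilon$. For each pair, enumerate the at most $n+1$ sublevel sets $N_1$ of the function $i\mapsto h(i\mid X)$. Compute a minimizer $W$ of $f$ on $N_2=N_1\setminus D$ in polynomial time [20]. List both $N_2$ and $N_2\setminus W$. This requires no knowledge of $O^*$ or $\mathrm{OPT}$. ∎

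## 4 Limits and Applications

### 4.1 Value-Oracle Lower Bounds

Let $\rho^*(c)$ be the supremum of the ratios attainable with polynomially many value queries on all matroid instances with $c_f\le c$.

**Theorem 2 (Limits of curvature).**

(a) For $1<c\le2$, we have $\rho^*(c)\le1-c/4$. This holds even under a cardinality constraint.

(b) For $1<c\le2$, we have $\rho^*(c)\le1-cq^2e^{-q}$, where $q\in(0,1)$ solves $q+\gamma q^2=1$.

(c) $\lim_{c\to\infty}\rho^*(c)=\chi$.

**Proof idea.** Parts (a) and (b) use the symmetry gap. Adding a small constant to all nonempty sets absorbs the effect of smoothing on curvature. The same operation gives the hard instances of [5] bounded curvature. The full proof is in Appendix B.

In part (b), $q=1-\gamma+2\gamma^2+O(\gamma^3)$. Together with Theorem 1 and Proposition 1, this gives
$$\rho^*(2)=\frac12,\qquad\rho^*(c)=1-\frac1e-\frac{(c-1)^2}{2e}+O((c-1)^3)\quad(c\to1).$$

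We next explain why Theorem 1 uses $c_f$. Greedy with pruning performs up to $k$ steps. Each adds an element of largest positive marginal and then deletes elements whose marginal has become non-positive. Let $A_1,\dots,A_k$ be its sets. The condition $c_g\le c$ of [6] requires (1) only for the pairs $(X,Z)=(O,A_i\setminus O)$ with $O$ optimal.

**Proposition 2 (Greedy curvature alone).** Fix $c>1$ and $\varepsilon>0$. No algorithm with polynomially many value queries has ratio $(1-e^{-c})/c+\varepsilon$ on all cardinality instances with $c_g\le c$.

The proof is in Appendix B. Under a cardinality constraint, running greedy with pruning alongside our algorithm retains both guarantees.

### 4.2 Application Classes

**Relevance minus redundancy.** The GCLin objective with uniform weights and redundancy parameter $\lambda\le1$ has $c_f\le2\lambda$ [6]. At $\lambda=0.8$, the value-oracle guarantee rises from $0.499$ to $0.582$ and now holds for any matroid.

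**Cost-penalized objectives.** Let $f=g-\ell$, with $g$ normalized, monotone and submodular, and $\ell\ge0$ modular. Suppose $\ell\le\kappa g$ for some $0<\kappa<1$. For disjoint $X,Z$,
$$f(X\cup Z)-f(X)\ge-\ell(Z)\ge-\tfrac\kappa{1-\kappa}f(Z),$$
so $c_f\le1/(1-\kappa)$. At $\kappa=1/2$ we obtain $1/2-\varepsilon$ from an oracle for $f$ alone. The worst-case bounds of [6] and [13] give $0.432$ and $0.264$, respectively.

**Symmetric functions.** Nonzero normalized symmetric functions have $c_f=2$ [6]. They are one special case of the ratio $1/2-\varepsilon$ at curvature two. The ratio in [9] is $0.432$.

## 5 Discussion and Conclusion

Curvature above one costs much less than the greedy bound suggests. The loss is quadratic near monotonicity and remains bounded for large $c$, even when the objective takes negative values.

The improvement has a price in running time. Greedy with pruning uses $O(nk)$ queries, while Lemma 1 lists $n^{O(c^2/\varepsilon)}$ sets. Some superpolynomial dependence on $c$ is unavoidable. For a graph with edge set $E$, the function $f(S)=|S|-|E(S)|$ has $c_f\le1+|E|$. Its maximum is the independence number, which is NP-hard to approximate within any constant [24]. So a constant ratio in time $\mathrm{poly}(n,c)$ would imply $\mathrm{NP}=\mathrm{RP}$.

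Three questions remain open:

1. What is $\rho^*(c)$ for $c>1$ other than $2$? In particular, does it equal $1-c/4$ on an interval ending at $2$?
2. Can the running time be made fixed-parameter tractable in $c$ and $1/\varepsilon$?
3. Is the coefficient $1/(2e)$ also optimal under a cardinality constraint?

## References

1. V. Aggarwal and D. Du. A $(2\sqrt3-3)$-approximation for online and offline non-monotone DR-submodular maximization. arXiv:2610.21072.
2. V. Aggarwal and Y. Lu. Geometry-dependent online and offline approximation for non-monotone DR-submodular maximization. arXiv:2610.00545.
3. N. Buchbinder and M. Feldman. Constrained submodular maximization via new bounds for DR-submodular functions. STOC, 2024.
4. G. Călinescu, C. Chekuri, M. Pál and J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM J. Comput.*, 2011.
5. S. Chen, Y. Gao, K. Lin, X. Sun and J. Zhang. The optimal approximation threshold for nonnegative DR-submodular maximization under down-closed convex constraints. arXiv:2612.50790.
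6. Y. Chen and A. Kuhnle. Curvature beyond positivity: greedy guarantees for arbitrary submodular functions. arXiv:2605.07902.
7. M. Conforti and G. Cornuéjols. Submodular set functions, matroids and the greedy algorithm. *Discrete Appl. Math.*, 1984.
8. U. Feige, V. Mirrokni and J. Vondrák. Maximizing non-monotone submodular functions. *SIAM J. Comput.*, 2011.
9. M. Feldman. Maximizing symmetric submodular functions. *ACM Trans. Algorithms*, 2017.
10. M. Feldman and A. Kuhnle. Stronger hardness for submodular maximization subject to a matroid constraint. arXiv:2610.07387.
11. M. Feldman, J. Naor and R. Schwartz. A unified continuous greedy algorithm for submodular maximization. FOCS, 2011.
12. Y. Filmus and J. Ward. Monotone submodular maximization over a matroid via non-oblivious local search. *SIAM J. Comput.*, 2014.
13. C. Harshaw, M. Feldman, J. Ward and A. Karbasi. Submodular maximization beyond non-negativity: guarantees, fast algorithms, and applications. ICML, 2019.
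14. E. Hazan. Introduction to online convex optimization. *Found. Trends Optim.*, 2016.
15. L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, 1983.
16. L. Mualem and M. Feldman. Using partial monotonicity in submodular maximization. NeurIPS, 2022.
17. G. Nemhauser, L. Wolsey and M. Fisher. An analysis of approximations for maximizing submodular set functions I. *Math. Program.*, 1978.
18. S. Oveis Gharan and J. Vondrák. Submodular maximization by simulated annealing. SODA, 2011.
19. M. Pedramfar and V. Aggarwal. From linear to linearizable online optimization. arXiv:2405.00065.
20. A. Schrijver. A combinatorial algorithm minimizing submodular functions in strongly polynomial time. *J. Combin. Theory Ser. B*, 2000.
21. M. Sviridenko. A note on maximizing a submodular set function subject to a knapsack constraint. *Oper. Res. Lett.*, 2004.
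22. M. Sviridenko, J. Vondrák and J. Ward. Optimal approximation for submodular and supermodular optimization with bounded curvature. *Math. Oper. Res.*, 2017.
23. J. Vondrák. Symmetry and approximability of submodular maximization problems. *SIAM J. Comput.*, 2013. Numbering follows arXiv:1110.4860.
24. D. Zuckerman. Linear degree extractors and the inapproximability of max clique and chromatic number. *Theory Comput.*, 2007.

## Appendix A: Additional Related Work

**Paths and linear comparisons.** The path in Section 2.3 follows the dynamics of measured continuous greedy [11]. That paper also exploits the budget which these dynamics leave unused. Exponential weighting along a path goes back to non-oblivious local search [12].

Passing from an inequality like Lemma 2 to online linear optimization is the linearization method of [19]. It also underlies [1, 2, 5]. Our additions are the use of curvature at the cap $1/c$, the schedule $R_*$, and the conditional analysis in Lemma 4.

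**Enumeration.** Guessing a short greedy prefix of an optimum is standard [21]. Lemma 1 applies it to the complementary function $h$ and adds the zero-crossing argument.

**Hard instances.** Theorem 2(a) adds a modular term to the single-edge instance of [8, 23]. Theorem 2(b) does the same to the directed hyperedge of [18]. The geometric weights in Proposition 2 follow the classical tight examples for greedy [7].

**Other parameters.** Partial monotonicity [16] requires a non-negative objective. The additive guarantees of [13] require an explicit decomposition into benefit and cost. Theorem 1 requires neither.

## Appendix B: Deferred Proofs

### Proof of Proposition 1

(a) Let $c\ge2$ and $t=1/c$. For $\theta\le1/2$, put $\ell=-\ln(1-\theta)\le\ln2$. Then
$$R_*(\theta)-1=(1-\ell)e^\ell-1\le-\ell^2/2-\ell^3/3.$$
Hence $\mu(\theta)\le\ell e^{-\ell^2/2-\ell^3/3}$. This bound increases on $[0,\ln2]$, because $\ell^2+\ell^3<1$ there. At $\ln2$ it is below $0.49$. So $\mu\le1/2\le\gamma/c$, and the integral in $\rho_2$ vanishes.

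The last term of $\rho_2$ vanishes if $s(t)\ge2t-et(1-t)$. For $t\le1-2/e$, the right side is non-positive. Otherwise, $s(1/2)=1-e/4$ and $s'(\theta)\le1/(2(1-\theta)^2)$ give $s(t)\ge\frac1{2(1-t)}-\frac e4$. Therefore
$$s(t)-2t+et(1-t)\ge(1-2t)^2\left(\frac1{2(1-t)}-\frac e4\right)\ge0.$$

(b) Expand $e^\gamma$ in $\rho_1$.

(c) The function $(1-e^{-c})/c=\int_0^1e^{-cu}du$ is convex and decreasing, and it is below $1/2$ at $c=1.6$. So (a) settles $c\ge1.6$. The function $\rho_1$ is concave, agrees with $(1-e^{-c})/c$ at $c=1$, and exceeds $0.55$ at $c=1.6$. This settles $1<c\le1.6$. ∎

### Proof of Theorem 2

**The symmetry gap.** We use [23, Theorem 1.8] with the construction in its proof [23, Lemmas 3.1–3.2].

Let $f_0\ge0$ be submodular on a fixed set $N_0$ and invariant under a permutation group. Suppose the constraint is a partition matroid whose parts are the orbits of the group. Suppose also that every symmetric feasible point has multilinear value at most $\sigma$ times the optimum. Then any fixed ratio above $\sigma$ requires exponentially many queries on refined instances. These have partition constraints, and a cardinality constraint if there is one orbit.

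For arbitrarily small fixed $\delta>0$, the hard objectives $\tilde f$ can be taken non-negative and submodular, with
$$|\tilde f(S)-F_0(\xi(S))|\le\delta\qquad\text{for all }S.$$
Here $F_0$ is the multilinear extension of $f_0$, and $\xi(S)$ is the vector of cluster fractions of $S$ or its symmetrization. In particular, $\xi(\emptyset)=\mathbf 0$ and $\xi(N\setminus S)=\mathbf 1-\xi(S)$.

**Preserving curvature.** Suppose that
$$f_0(N_0\setminus Z)-f_0(N_0)\le\gamma f_0(Z)\qquad\text{for all }Z\subseteq N_0.\tag{14}$$
Taking expectations gives $F_0(\mathbf 1-x)-F_0(\mathbf 1)\le\gamma F_0(x)$.

Put $f(\emptyset)=0$, and put $f(S)=\tilde f(S)+\delta+2\delta/\gamma$ for $S\ne\emptyset$. Adding a constant and lowering the value at $\emptyset$ both preserve submodularity. For nonempty $Z$,
$$f(N\setminus Z)-f(N)\le\gamma F_0(\xi(Z))+2\delta\le\gamma f(Z).$$
By submodularity, this implies $c_f\le c$. The difference between $f$ and $\tilde f$ tends to zero uniformly as $\delta\to0$. Hence (14) implies $\rho^*(c)\le\sigma$.

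(a) Take two elements, each of value $1$, with joint value $2-c$. Allow one element. Condition (14) holds, and the optimum is $1$. A symmetric point $(p,p)$ with $p\le1/2$ has value $2p-cp^2\le1-c/4$.

(b) On a set $\{a\}\cup B$ with $|B|=t$, consider
$$\varphi(S)=\mathbf 1[S\ne\emptyset]-\tfrac\gamma c\,\mathbf 1[a\in S].$$
Its values on nonempty sets lie in $[1/c,1]$, and the full set has value $1/c$. So it satisfies (14), as does the sum $f_0$ of $m$ disjoint copies.

Assume first that $qm$ is an integer. Allow at most $(1-q)m$ elements of type $a$ and at most $qm$ other elements. The group permutes the copies and the elements within each $B$. The optimum is at least $m(q+(1-q)/c)=m(1+\gamma q)/c$.

A symmetric point gives each $a$ a value $\alpha\le1-q$ and each other element a value at most $q/t$. As $t\to\infty$, its value per copy is at most
$$\alpha/c+(1-\alpha)(1-e^{-q})+o(1).$$
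Since $\gamma(q+q^2)\le q+\gamma q^2=1$, we have $e^q<1+q+q^2\le c/\gamma$. Thus $1-e^{-q}<1/c$, and the bound is largest at $\alpha=1-q$. The symmetry gap is therefore at most
$$1-\frac{cqe^{-q}}{1+\gamma q}+o(1)=1-cq^2e^{-q}+o(1).$$
For irrational $q$, use rational approximations and continuity.

(c) For each $\delta>0$, the construction in [5, Section 3] gives non-negative instances over partition matroids on which the ratio $\chi+\delta$ requires exponentially many queries. After scaling, they have optimum at least $1$ and values at most a constant $B_\delta$ independent of $n$; see [5, Lemma 9].

Given such an objective $\tilde f$, put $f(\emptyset)=0$ and $f=\tilde f+\delta$ elsewhere. Then $c_f\le1+B_\delta/\delta$. A ratio $\alpha$ for $f$ gives a ratio $\alpha-\delta$ for $\tilde f$. Hence $\rho^*(c)\le\chi+2\delta$ for all large $c$. Theorem 1 gives $\rho^*(c)\ge\chi$ for every $c$. ∎

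### Proof of Proposition 2

Let the cardinality bound $k>c$ be large. The ground set consists of $d_1,\dots,d_k$ and a set $H$ of size $k^2$. Choose a uniformly random $Q\subseteq H$ of size $k$. Put
$$w(d_i)=\tfrac1k(1-c/k)^{i-1},\qquad\Delta(S)=|S\cap Q|-|S|/k-k^{2/3},\qquad M=k^{-11/6}.$$
For $A\subseteq\{d_1,\dots,d_k\}$ and $S\subseteq H$, let $w(A)=\sum_{d\in A}w(d)$ and define
$$f(A\cup S)=w(A)+\frac{|S|}k\big(1-c\,w(A)\big)-\frac M2\big(|S|^2-\Delta(S)_+^2\big).$$

**Submodularity.** The second differences of $|S|^2$ equal $2$. Those of $\Delta(S)_+^2$ are at most $2$, because each element changes $\Delta$ by at most $1$ in absolute value. The term $-c\,w(A)|S|/k$ is submodular. So $f$ is submodular. It is also normalized and has positive singletons.

**The trajectory.** At $A_i=\{d_1,\dots,d_i\}$ with $i<k$, every element of $H$ has marginal $w(d_{i+1})-M/2$. Greedy therefore selects $d_1,\dots,d_k$ in order and never prunes. For every feasible $O=A\cup S$,
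$$f(O\cup A_i)-f(O)=(1-c|S|/k)\,f(A_i\setminus O).$$
Since $|S|\le k$, we get $c_g\le c$.

**The gap.** We have $f(Q)\ge1-2k^{-1/6}$. If $\Delta(S)\le0$, then $f(A\cup S)$ is given by a formula that does not involve $Q$, and
$$f(A\cup S)\le w(A)+\frac{|S|}k-\frac M2|S|^2\le\frac{1-(1-c/k)^k}c+\frac12k^{-1/6}.$$

**Hiding $Q$.** For each fixed $S$, Hoeffding's inequality for sampling without replacement gives $\Pr[\Delta(S)>0]\le e^{-2k^{1/3}}$.

Fix the random bits of an algorithm. Run it, up to its query bound, on the function obtained by deleting the term $\Delta(S)_+^2$. By a union bound, with probability $1-o(1)$ over $Q$, all its queries and its output have $\Delta\le0$. On that event its run on $f$ is identical. Its expected ratio, averaged over $Q$, is therefore at most $(1-e^{-c})/c+o(1)$. ∎
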